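# Placing All Trainable Gates After the Encoder in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit (PQC) with data re-uploading interleaves trainable gates with data-encoding gates. Existing placement rules make an individual Fourier coefficient nonzero, but they do not say which placement produces a whole target with the fewest measurement shots. We answer this question, up to a polynomial factor, for targets drawn from any centered Gaussian or random-sign prior. Take any $L$ encoding layers whose widths sum to $T$, and let all other gates depend arbitrarily on the target. We show that one target-independent state, prepared with each layer and its inverse, followed by a readout that is linear in the target, has no larger mean squared error at any input. Its shot cost is larger by at most $O(L^2T)$, and neither factor can be dropped. If the prior is stationary on a compact group and the layers are representations, a single parallel encoding layer suffices. For Fourier models this gives an explicit convex program in the power spectrum. One layer with each encoding gate used twice attains its value up to a factor of four, and for almost all Fourier phases no re-uploading circuit beats it by more than $O(L^2T)$. An explicit structured target shows that without randomness the gap can be exponential.

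## 1 Introduction

A PQC predicts by averaging a rescaled measurement over many shots. If the readout scale is $w$, a fixed accuracy takes on the order of $w^2$ shots. A circuit that represents a target only at an exponentially large scale is therefore of little use. The designer chooses where the trainable gates go relative to the encoding gates, and would like the placement that makes $w$ small.

Schuld et al. (2021) showed that the encoder fixes the frequencies available to a PQC. Oh et al. (2026) turned this into a placement rule for one encoding layer, under which each frequency in a prescribed range is reachable and can attain unit amplitude by itself. They identify finite-shot readout as the limiting factor of their 14-qubit models, and they treat data re-uploading (Pérez-Salinas et al., 2020) only empirically. Two questions remain. *What does it cost to produce all the coefficients of a target at once? How much is lost by having no trainable gates between the encoding gates?*

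The second question is difficult because every block of a re-uploading circuit may be tuned to the target. Averaging over targets for a fixed circuit says nothing about such tuning, and there are too many circuits for a useful union bound. We instead split multiplication by a test function into two adjoint halves. Their sum commutes with the encoder, so the change that one layer causes in either half is anti-Hermitian. This turns a one-sided bound, which is all that fixed circuits provide, into the two-sided bound that matrix concentration requires. The estimate then holds for all trainable blocks simultaneously.

Our contributions are the following.

**(i) A placement theorem for every encoder.** All target-dependent gates can be moved behind the last encoding gate, at the price of calling each layer once more in reverse and of a factor $O(L^2T)$ in shot cost (Theorem 1). The input set, the data distribution and the covariance of the prior are arbitrary.

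**(ii) One layer and its cost.** For stationary priors, a single parallel layer is enough (Theorem 2). For every Fourier encoder and every power spectrum, one convex program gives both a lower bound for all circuits and a one-layer design (Theorem 3).

**(iii) Limits.** The factors $L^2$ and $T$ are each necessary. The conclusions fail exponentially without the assumptions on the prior (Propositions 1 and 2).

## 2 Prior Work

**Fourier Coefficients and Their Amplitudes.** Barthe & Pérez-Salinas (2024) and Mhiri et al. (2025) study coefficient sizes for random trainable blocks. Sulimov & Lehmann (2026) compute the largest single coefficient that a product encoding allows. Hu et al. (2023) describe the functions that a given feature map resolves under shot noise. In multivariate quantum signal processing, Jing et al. (2026) minimize the number of queries at a normalization given by the $\ell_1$ norm of the coefficients. Wang et al. (2026) find the worst-case query cost at twice the optimal normalization. We fix the encoder and bound the normalization for each prior, over all choices of the other gates.

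**Re-uploading and Linear Models.** The closest earlier result is that of Jerbi et al. (2023), who rewrite re-uploading circuits as a fixed feature state followed by a trainable observable. Their efficient constructions concern Pauli rotations and change the encoder, by loading binary expansions of the angles or by calling rotations through multiples $2^kx$. With the original gates alone, their teleportation gadget increases the observable norm exponentially. Our theorem treats any encoder as a black box and calls it twice, but concerns random targets and does not bound the gate count.

**Sequential and Parallel Queries.** Parallel strategies are optimal for covariant estimation (van Dam et al., 2007; Chiribella et al., 2008), although not for general discrimination (Bavaresco et al., 2022). Producing a given function is not a covariant task. Theorem 1 is what allows their symmetrization argument to be used here. Query algorithms are characterized by completely bounded forms (Arunachalam et al., 2019), and random-matrix bounds have been applied to random Boolean functions (Ambainis et al., 2013) and to one-query adversaries (Lombardi et al., 2024). Our proof draws on the hybrid argument (Bennett et al., 1997), the input register of the adversary method (Ambainis, 2002), and the row–column splitting of the noncommutative Khintchine inequality (Lust-Piquard & Pisier, 1991).

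## 3 Shot-Efficient Circuit Design

**Background.** Inputs $x$ range over an arbitrary set $\mathcal X$. An *encoder* is a list $\mathcal S=(S_1,\dots,S_L)$, where $S_t(x)$ is a unitary on $N_t\ge1$ qubits. We put $T=\sum_tN_t$, which for single-qubit Pauli encodings is the number of encoding gates. A circuit over $\mathcal S$ has state and output

$$|\psi(x)\rangle=W_LS_L(x)\cdots W_1S_1(x)W_0|0\rangle,\qquad g(x)=\langle\psi(x)|M|\psi(x)\rangle. \tag{1}$$

The blocks $W_t$ are arbitrary input-independent unitaries on any finite number of qubits, and $M$ is Hermitian. The *readout scale* is $w=\|M\|$. With one more ancilla, the output can always be written as $w\langle Z\rangle$ for a single qubit.

We assume that each layer has an *idle state*, a unit vector fixed by $S_t(x)$ for all $x$. A layer can then be skipped or controlled by routing this state into it. Layers with commuting generators have an idle state after a global phase is removed, and any other layer acquires one when a control qubit is added. The *mirrored encoder* is

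$$\mathcal S^{\leftrightarrow}=(S_1,\dots,S_L,S_L^\dagger,\dots,S_1^\dagger).$$

For Pauli rotations this amounts to using each gate twice.

A *prior* is a random target

$$f_\xi=\sum_{j=1}^s\xi_jf_j, \tag{2}$$

where the $f_j$ are arbitrary real functions and the $\xi_j$ are independent standard Gaussians or independent uniform signs. This includes every centered Gaussian process of finite rank, and no bound below depends on $s$. A *trained family* assigns to each $\xi$, measurably, a circuit over $\mathcal S$ with output $g_\xi$ and scale $w_\xi$. Its *cost* is $\mathbb E\,w_\xi^2$. All of its blocks may depend on $\xi$ in any way.

> **Definition 1 (Frozen Model).** A frozen model consists of one circuit state $\phi(x)$, independent of $\xi$, and Hermitian operators $M_1,\dots,M_s$. For the target $f_\xi$ it measures $M_\xi=\sum_j\xi_jM_j$. Its *cost* is $v^2=\|\sum_jM_j^2\|$.

Both costs bound the second moment of one shot, since $\mathbb E\langle\phi(x)|M_\xi^2|\phi(x)\rangle\le v^2$ at every input. If a single-qubit readout is required, the frozen models below can be taken to satisfy $\mathbb E\|M_\xi\|^2\le9Tv^2$ (Appendix A.1).

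**Moving the Trainable Gates.** We compare trained families with frozen models by duality. The following lemma gives a certificate that no frozen model correlates well with a list of test functions. In its application, the $H_j$ multiply by the test functions, and $\mathcal R$ consists of the transposed Gram matrices of all available states.

> **Lemma 1 (Operator Splitting).** Let $\mathcal R$ be a compact convex set of positive semidefinite matrices, and let $H_1,\dots,H_s$ be Hermitian. Suppose that $\sum_j\operatorname{Tr}(\sqrt\sigma H_j\sqrt\sigma\,Y_j)<1$ for all $\sigma\in\mathcal R$ and all Hermitian $Y_j$ with $\sum_jY_j^2\preceq I$. Then there are matrices $A_j$ and $\Gamma\succ0$ with
> $$A_j+A_j^\dagger=H_j,\qquad \sum_jA_j^\dagger\Gamma^{-1}A_j\preceq\Gamma,\qquad \operatorname{Tr}(\sigma\Gamma)\le1\quad(\sigma\in\mathcal R).$$

The lemma does not control $\sum_jA_j\Gamma^{-1}A_j^\dagger$, so it gives no useful bound on $\sum_j\xi_jA_j$ itself. However, an encoding layer leaves $A_j+A_j^\dagger$ unchanged, so it changes $A_j$ by an anti-Hermitian operator. For that change the two orders of multiplication agree, and matrix concentration applies. Summing over the layers gives our main result.

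> **Theorem 1 (Placement After the Encoder).** For every encoder $\mathcal S$ and every trained family over $\mathcal S$ of finite cost $w^2$, there is a frozen model over $\mathcal S^{\leftrightarrow}$ of cost
> $$v^2\le10^3L^2T\,w^2$$
> such that
> $$\langle\phi(x)|M_j|\phi(x)\rangle=\mathbb E\,[\xi_j\,g_\xi(x)]\qquad\text{for all }j\text{ and }x. \tag{3}$$
> Consequently, for every prior (2) and every input $x$,
> $$\mathbb E\,\big|f_\xi(x)-\langle\phi(x)|M_\xi|\phi(x)\rangle\big|^2\le\mathbb E\,\big|f_\xi(x)-g_\xi(x)\big|^2. \tag{4}$$

The proofs are in Appendices A.2 and A.3. Since (4) is pointwise, it holds under every data distribution, and exact representations remain exact. The new output is linear in $\xi$, so the squared loss is convex in these parameters. The theorem also limits how any circuit can memorize.

> **Corollary 1 (Random Labels).** Suppose that a trained family of cost at most $1$ has expected correlation $\mathbb E\,\frac1s\sum_j\xi_jg_\xi(x_j)=\delta$ with random labels on points $x_1,\dots,x_s$. Then one fixed circuit over $\mathcal S^{\leftrightarrow}$ identifies a uniformly chosen $x_j$ in a single shot with probability at least $\delta^2/(10^3L^2T)$.

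Indeed, the operators $M_j^2/(10^3L^2T)$ sum to at most $I$ and so extend to a measurement. By (3), the average of $\langle\phi(x_j)|M_j^2|\phi(x_j)\rangle$ is at least $\delta^2$.

**A Single Encoding Layer.** The frozen state may still be prepared by re-uploading, and symmetry removes this as well. Let $\mathcal X$ be a compact group, let $\|\cdot\|_2$ be the norm for Haar probability measure, and let the $S_t$ be continuous representations. Examples are angle encodings, phase queries to bit strings, and unitary-valued inputs. A prior is *stationary* if the $f_j$ are continuous and $K(x,y)=\mathbb E f_\xi(x)f_\xi(y)$ satisfies $K(zx,zy)=K(x,y)$. With the bar denoting complex conjugation, define the parallel layer

$$\mathbb S(x)=\bigotimes_{t=1}^LS_t(x)\otimes\overline{S_t(x)}.$$

A *one-layer* state has the form $(\mathbb S(x)\otimes I)|\phi_0\rangle$.

> **Theorem 2 (One Layer Suffices).** For a stationary prior, every trained family of cost $w^2$ with $\mathbb E\|f_\xi-g_\xi\|_2^2\le\varepsilon^2$ can be replaced by a one-layer frozen model of cost at most $10^3L^2T\,w^2$ whose mean squared error is at most $\varepsilon^2$ at every input.

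The proof is in Appendix A.4. For Pauli encodings, $\mathbb S$ is one layer of $2T$ rotations, up to fixed single-qubit gates and a global phase. The result is the single-layer layout of Oh et al. (2026), with general blocks and with nothing trained before the encoder.

**Joint Fourier Amplitudes.** Now let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$. The eigenvalues of $\mathbb S(x)$ are $e^{ik\cdot x}$ with $k$ in a finite set $\Omega\subset\mathbb Z^d$. This is exactly the set of accessible output frequencies of $\mathcal S$. For a probability distribution $p$ on $\Omega$, extended by zero, define its *overlap*

$$\eta_p(\omega)=\sum_k\frac{2p_kp_{k+\omega}}{p_k+p_{k+\omega}}.$$

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. If $p$ is uniform on a set, $\eta_p(\omega)$ is the fraction of that set that stays inside it under a shift by $\omega$. Such harmonic means also appear in the optimal Bayesian estimator of Personick (1971).

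> **Lemma 2 (Amplitude Budget).** Let $\phi(x)=\sum_ke^{ik\cdot x}\phi_k$ be any normalized state with finitely many frequencies, and let $p_k=\|\phi_k\|^2$. Let $N_{-\omega}=N_\omega^\dagger$ and $\sum_\omega N_\omega^\dagger N_\omega\preceq v^2I$. If $c_\omega$ is the coefficient of $e^{i\omega\cdot x}$ in $\langle\phi(x)|N_\omega|\phi(x)\rangle$, then
> $$\sum_\omega\frac{|c_\omega|^2}{\eta_p(\omega)}\le v^2.$$
> In particular, a one-layer circuit of scale $w$ satisfies $\sum_\omega|\hat g(\omega)|^2/\eta_p(\omega)\le w^2$.

All frequencies therefore draw on one budget. The unit-amplitude construction of Oh et al. (2026) puts $p$ on two points a distance $\omega$ apart. Then $\eta_p(\pm\omega)=1/2$, and $\cos(\omega x)$ uses the whole budget.

For a stationary prior with power spectrum $\nu(\omega)=\mathbb E|\hat f_\xi(\omega)|^2$, define

$$\mathcal C_\varepsilon(\nu)=\min\Big\{\sum_\omega\frac{c_\omega^2}{\eta_p(\omega)}\;:\;p\text{ a distribution on }\Omega,\ \ c_\omega\ge0,\ \ \sum_\omega\big(\sqrt{\nu(\omega)}-c_\omega\big)^2\le\varepsilon^2\Big\}. \tag{5}$$

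This program is convex, because $\eta_p$ is concave in $p$.

> **Theorem 3 (Shot Cost from the Power Spectrum).** Let the prior be stationary with power spectrum $\nu$, and let $\varepsilon\ge0$.
>
> **(i)** Every trained family over $\mathcal S$ with $\mathbb E\|f_\xi-g_\xi\|_2^2\le\varepsilon^2$ has cost at least $\mathcal C_\varepsilon(\nu)/(10^3L^2T)$.
>
> **(ii)** If $\mathcal C_\varepsilon(\nu)<\infty$, a one-layer frozen model reaches this error at cost at most $4\,\mathcal C_\varepsilon(\nu)$.
>
> **(iii)** Let $f$ be real with $|\hat f|^2=\nu$, with an independent uniform phase for each pair $\pm\omega$ and a random sign at $\omega=0$. With probability at least $1-\alpha$, every circuit over $\mathcal S$ with $\|f-g\|_2\le\varepsilon$ has
> $$w^2\ge\frac{\mathcal C_\varepsilon(\nu)}{10^3L^2\,(T+\ln(1/\alpha))}.$$

The proofs are in Appendices A.5 and A.6. By (iii), re-uploading saves a factor exponential in $T$ on at most a doubly exponentially small fraction of phases, whatever the power spectrum.

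**Design procedure.** Given $\nu$ and $\varepsilon$, we solve (5). The block before the encoder prepares a fixed superposition of eigenvectors of $\mathbb S$, with weights obtained from the optimal $p$. The block after the encoder measures $M_\xi$ and is the only one that depends on the target. Appendix A.6 gives the weights and the observable in closed form.

## 4 Case Studies

We examine the limits of the theorems analytically.

**Size of the Overhead.** A trained circuit can select the most useful of exponentially many features. It can also alternate its readout with the encoder to perform amplitude amplification (Brassard et al., 2002). These two abilities account for the two factors in Theorem 1.

> **Proposition 1 (Both Factors Are Needed).** Let $\xi$ be Gaussian. There is an absolute constant $c>0$ with the following properties.
>
> **(i)** For every $T\ge2$, there are an encoder with $L=1$ and a trained family of cost at most $1$ such that every frozen model over $\mathcal S^{\leftrightarrow}$ satisfying (3) has cost at least $cT$.
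>
> **(ii)** For every $L$, there are an encoder with $L$ layers and a trained family of cost at most $1$ such that every such frozen model has cost at least $cL^2$.

**Structured Targets.** Correlated phases behave differently from random ones. The next example is a multivariate version of the Rudin–Shapiro construction (Rudin, 1959).

> **Proposition 2 (Exponential Gain on Special Phases).** Let $\mathcal S$ consist of two consecutive single-qubit Pauli rotations for each of $d$ features. There is a target $f$, with $\hat f=\pm2^{-d/2}$ on $\{\pm1\}^d$ and zero elsewhere, such that every translate $f(\cdot+y)$ is the output of a two-qubit circuit over $\mathcal S$ with $w=2$. In contrast, $w^2\ge(4/3)^{d/2}$ is required in each of the following cases.
>
> **(i)** One fixed state over $\mathcal S^{\leftrightarrow}$ outputs every translate through observables of norm at most $w$.
>
> **(ii)** A one-layer circuit outputs $f$ with scale $w$.

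By (i), the prior (2) cannot be replaced by an arbitrary distribution over targets, even a translation-invariant one. By (ii), applied to the prior $\xi_1f$, Theorem 2 needs stationarity. The proofs are in Appendices A.7 and A.8.

## 5 Conclusion

For Gaussian and random-sign targets, trainable gates placed before or between encoding layers save at most a polynomial factor in shots over a fixed state on the mirrored encoder. Under stationarity, that state needs only one parallel layer. For Fourier models, the power spectrum then determines the state and the cost through a convex program. An exponential saving from re-uploading is possible, but only for exceptional phases.

## Reproducibility statement

The paper contains no numerical experiments. Beyond textbook linear algebra, convexity, probability and representation theory, the proofs use the minimax theorem of Sion (1958), the matrix series bound of Tropp (2012), and, in Proposition 1 only, the norm of a Wigner matrix (Bai & Yin, 1988).

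## A Proofs of Lemmas, Theorems and Propositions

### A.1 Preliminaries

Let $X_j$ be Hermitian $m\times m$ matrices with $\sum_jX_j^2\preceq\tau I$. For Gaussians or signs, Tropp (2012, Theorem 4.1) gives

$$\Pr\Big[\big\|\sum\nolimits_j\xi_jX_j\big\|^2\ge u\Big]\le2m\,e^{-u/(2\tau)}.$$

If $\Pr[\mathcal E]\ge\alpha$, integrating $\min\{1,2me^{-u/(2\tau)}/\alpha\}$ over $u\ge0$ yields

$$\mathbb E\Big[\big\|\sum\nolimits_j\xi_jX_j\big\|^2\,\Big|\,\mathcal E\Big]\le2\tau\ln(2em/\alpha). \tag{6}$$

Let $\mathcal F$ be the span of the matrix entries of $\bigotimes_tS_t(x)\otimes\overline{S_t(x)}$, viewed as functions of $x$. Then $\dim\mathcal F\le16^T$. Every amplitude of a state over $\mathcal S^{\leftrightarrow}$, or of a one-layer state, belongs to $\mathcal F$. Hence the vectors $\phi(x)$ span a space of dimension at most $16^T$.

If $P$ projects onto a subspace containing all $\phi(x)$, replacing $M_j$ by $PM_jP$ preserves the outputs. It does not increase the cost, because $(PM_jP)^2\preceq PM_j^2P$. After compressing to the span, (6) gives $\mathbb E\|M_\xi\|^2\le2\ln(2e\cdot16^T)\,v^2\le9Tv^2$.

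### A.2 Proof of Lemma 1

By compactness, the hypothesis also holds for $\mathcal R+\delta I$ when $\delta>0$ is small. The conclusion for that set implies the conclusion for $\mathcal R$, so we may assume that every $\sigma\in\mathcal R$ is positive definite. For $\Gamma_0\succ0$ and $A_j+A_j^\dagger=H_j$, put

$$F(\sigma;\Gamma_0,A)=\operatorname{Tr}\,\sigma\Big(\Gamma_0+\sum_jA_j^\dagger\Gamma_0^{-1}A_j\Big).$$

**Step 1 (one $\sigma$).** Stack $Y_1,\dots,Y_s$ into a block column, whose operator norm is $\|\sum_jY_j^\dagger Y_j\|^{1/2}$. On the real subspace of columns with Hermitian blocks, the functional in the hypothesis has norm less than $1$. By the Hahn–Banach theorem it extends to all columns, with the same norm, as $\operatorname{Re}\sum_j\operatorname{Tr}(C_j^\dagger Y_j)$. The dual of the operator norm is the trace norm, so

$$\tfrac12(C_j+C_j^\dagger)=\sqrt\sigma H_j\sqrt\sigma,\qquad \theta:=\operatorname{Tr}\Big(\sum_jC_j^\dagger C_j\Big)^{1/2}<1.$$

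For $\delta'>0$, set

$$R=\tfrac12\Big(\sum_jC_j^\dagger C_j\Big)^{1/2}+\delta'I,\qquad \Gamma_0=\sigma^{-1/2}R\,\sigma^{-1/2},\qquad A_j=\tfrac12\sigma^{-1/2}C_j^\dagger\sigma^{-1/2}.$$

Then $A_j+A_j^\dagger=H_j$, and for small $\delta'$,

$$F=\operatorname{Tr}R+\tfrac14\operatorname{Tr}\Big(R^{-1}\sum_jC_j^\dagger C_j\Big)\le\theta+\delta'\operatorname{Tr}I<1.$$

**Step 2 (all $\sigma$).** The function $F$ is continuous and linear in $\sigma$. It is jointly convex in $(\Gamma_0,A)$, since $b^\dagger\Gamma_0^{-1}b=\max_z(2\operatorname{Re}z^\dagger b-z^\dagger\Gamma_0z)$. As $\mathcal R$ is compact and convex, Sion's theorem gives

$$\inf_{\Gamma_0,A}\max_\sigma F=\max_\sigma\inf_{\Gamma_0,A}F<1.$$

Choose $(\Gamma_0,A)$ with $\max_\sigma F\le1$, and put $\Gamma=\Gamma_0+\sum_jA_j^\dagger\Gamma_0^{-1}A_j$. Then $\operatorname{Tr}(\sigma\Gamma)\le1$. Since $\Gamma^{-1}\preceq\Gamma_0^{-1}$, we also have $\sum_jA_j^\dagger\Gamma^{-1}A_j\preceq\Gamma$. ∎

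### A.3 Proof of Theorem 1

Theorem 3(iii) needs a conditional version, which we prove at the same time. Let $\Pr[\mathcal E]\ge\alpha$, and put

$$T'=T+\ln(1/\alpha),\qquad w^2=\mathbb E[w_\xi^2\mid\mathcal E],\qquad g_j=\mathbb E[\xi_jg_\xi\mid\mathcal E].$$

We construct a frozen model with $\langle\phi|M_j|\phi\rangle=g_j$ and cost at most $10^3L^2T'w^2$. Theorem 1 is the case $\alpha=1$. We may assume $w>0$.

**Step 1 (finitely many inputs).** All outputs over $\mathcal S^{\leftrightarrow}$ lie in $\operatorname{span}\{\bar ab:a,b\in\mathcal F\}$, which has dimension $n\le2^{8T}$. Layers can be skipped, so this space contains every $g_\xi$, and hence every $g_j$. Choose a set $\mathcal X_0$ of $n$ inputs such that restriction to $\mathcal X_0$ is injective on this space. It suffices to obtain the identities on $\mathcal X_0$.

**Step 2 (the certificate).** Let $\mathcal K\subset\mathbb R^{s\times n}$ be the set of arrays $(\langle\phi(x)|M_j|\phi(x)\rangle)_{j,x}$ of frozen models over $\mathcal S^{\leftrightarrow}$ with cost at most $1$. To a state $\phi$, associate the unnormalized vector $\sum_{x\in\mathcal X_0}|x\rangle\otimes\phi(x)$ and its reduced matrix $\sigma_\phi$ on the *input register* $\mathbb C^n$. Let $\mathcal R$ be the closure of the set of all $\sigma_\phi$ over $\mathcal S^{\leftrightarrow}$.

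Two circuits can be run in superposition, with their blocks and observables controlled by a flag qubit. Hence $\mathcal K$ and $\mathcal R$ are convex. Moreover, $\mathcal K=-\mathcal K$ and $\mathcal R$ is compact.

Take any real array $h$ with $\sup_{q\in\mathcal K}\sum_{j,x}h_j(x)q_j(x)<1$. We will show that

$$\sum_{j,x}h_j(x)g_j(x)\le31L\sqrt{T'}\,w. \tag{7}$$

Let $H_j=\operatorname{diag}(h_j)$. After adding ancillas, the vector associated with $\phi$ equals $(\sqrt{\sigma_\phi}\otimes V)\sum_x|x\rangle|x\rangle$ for an isometry $V$. Given Hermitian $Y_j$ with $\sum_jY_j^2\preceq I$, the observables $M_j=VY_j^{\mathsf T}V^\dagger$ have cost at most $1$, and

$$\sum_xh_j(x)\langle\phi(x)|M_j|\phi(x)\rangle=\operatorname{Tr}\big(\sqrt{\sigma_\phi}H_j\sqrt{\sigma_\phi}\,Y_j\big).$$

By continuity, the hypothesis of Lemma 1 holds on $\mathcal R$. Let $A_j$ and $\Gamma$ be given by the lemma, and write $A_\xi=\sum_j\xi_jA_j$ and $h_\xi=\sum_j\xi_jh_j$. Identity tensor factors are omitted below.

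**Step 3 (the change across a layer).** On the input register and the $N_t$ encoded qubits, define

$$\mathbf S_t=\sum_x|x\rangle\langle x|\otimes S_t(x),\qquad D_{t,j}=\mathbf S_t^\dagger A_j\mathbf S_t-A_j,\qquad \Gamma_t=\Gamma+\mathbf S_t^\dagger\Gamma\mathbf S_t.$$

The diagonal matrix $H_j$ commutes with $\mathbf S_t$, so $D_{t,j}+D_{t,j}^\dagger=0$. Therefore

$$X_{t,j}=i\,\Gamma_t^{-1/2}D_{t,j}\Gamma_t^{-1/2}$$

is Hermitian. For $Q\succeq0$ we have $(B-A)^\dagger Q(B-A)\preceq2B^\dagger QB+2A^\dagger QA$. Also, $\Gamma_t^{-1}$ is bounded above by both $\Gamma^{-1}$ and $\mathbf S_t^\dagger\Gamma^{-1}\mathbf S_t$. Hence

$$\sum_jD_{t,j}^\dagger\Gamma_t^{-1}D_{t,j}\preceq2\,\mathbf S_t^\dagger\Gamma\mathbf S_t+2\Gamma=2\Gamma_t,\qquad\text{that is,}\qquad\sum_jX_{t,j}^2\preceq2I.$$

Next, let $\mathbf 1=\sum_x|x\rangle$ and $b_j=\Gamma^{-1/2}A_j\mathbf 1$. The circuit that skips every layer has reduced matrix $\mathbf 1\mathbf 1^\dagger$, so $\sum_j\|b_j\|^2\le\mathbf 1^\dagger\Gamma\mathbf 1\le1$. The Hermitian matrices

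$$X_{0,j}=\begin{pmatrix}0&b_j\\b_j^\dagger&0\end{pmatrix}$$

thus satisfy $\sum_jX_{0,j}^2\preceq I$. Write $X_t(\xi)=\sum_j\xi_jX_{t,j}$ for $0\le t\le L$. These matrices have size at most $2^{9T}$ and involve no trainable block.

**Step 4 (telescoping).** Fix $\xi$ and any circuit (1) with $\|M\|\le1$. Let $\psi_t(x)$ be its state after $W_t$, and let $\Psi_t=\sum_x|x\rangle\otimes\psi_t(x)$. Then

$$\sum_xh_\xi(x)g(x)=2\operatorname{Re}\langle M\Psi_L,A_\xi\Psi_L\rangle.$$

A Hermitian contraction is the average of two unitaries, so it suffices to bound $|\langle U\Psi_L,A_\xi\Psi_L\rangle|$ for a unitary $U$ on the circuit register. Put

$$\Phi_L=U\Psi_L,\qquad\Phi_{t-1}=\mathbf S_t^\dagger W_t^\dagger\Phi_t.$$

Up to idle tensor factors, every $\Psi_t$ and $\Phi_t$ is associated with a state over $\mathcal S^{\leftrightarrow}$. Hence $\langle\Psi_t,\Gamma\Psi_t\rangle\le1$ and $\langle\Phi_t,\Gamma\Phi_t\rangle\le1$. The blocks $W_t$ commute with operators on the input register, so

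$$\langle\Psi_{t-1},\Gamma_t\Psi_{t-1}\rangle=\langle\Psi_{t-1},\Gamma\Psi_{t-1}\rangle+\langle\Psi_t,\Gamma\Psi_t\rangle\le2,$$

and likewise for $\Phi_{t-1}$. For the same reason,

$$\big|\langle\Phi_t,A_\xi\Psi_t\rangle-\langle\Phi_{t-1},A_\xi\Psi_{t-1}\rangle\big|=\big|\langle\Gamma_t^{1/2}\Phi_{t-1},X_t(\xi)\,\Gamma_t^{1/2}\Psi_{t-1}\rangle\big|\le2\|X_t(\xi)\|.$$

Finally, $\Psi_0=\mathbf 1\otimes W_0|0\rangle$, so $|\langle\Phi_0,A_\xi\Psi_0\rangle|\le\|\Gamma^{-1/2}A_\xi\mathbf 1\|=\|X_0(\xi)\|$. Summing gives

$$\sum_xh_\xi(x)g(x)\le\Lambda(\xi):=2\|X_0(\xi)\|+4\sum_{t=1}^L\|X_t(\xi)\|$$

for every circuit of scale at most $1$, including circuits chosen after $\xi$ is known.

**Step 5 (averaging).** Since $\ln(2e\cdot2^{9T}/\alpha)\le8T'$, inequality (6) and Minkowski's inequality give

$$\mathbb E[\Lambda^2\mid\mathcal E]^{1/2}\le2\sqrt{16T'}+4L\sqrt{32T'}\le31L\sqrt{T'}.$$

The left side of (7) equals $\mathbb E[\sum_xh_\xi(x)g_\xi(x)\mid\mathcal E]$, which is at most $\mathbb E[w_\xi\Lambda\mid\mathcal E]$. The Cauchy–Schwarz inequality now proves (7).

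By separation, $(g_j)\in31L\sqrt{T'}w\,\overline{\mathcal K}$. A symmetric convex set in finite dimension contains $0$ in its relative interior, so $\theta\overline{\mathcal K}\subseteq\mathcal K$ for $0\le\theta<1$. As $31^2<10^3$, the required frozen model exists.

**Step 6 (error).** For $\alpha=1$ and fixed $x$, the variable $\sum_j\xi_j(f_j(x)-g_j(x))$ is the orthogonal projection of $f_\xi(x)-g_\xi(x)$ onto the span of the $\xi_j$. This proves (4). ∎

### A.4 Proof of Theorem 2

Take the frozen model $(\phi,M_j)$ of Theorem 1, on a space $\mathcal H$. Write $\vec f=(f_j)_j$ and $\vec g=(\langle\phi|M_j|\phi\rangle)_j$. By (4), $\int|\vec f-\vec g|^2\le\varepsilon^2$.

By stationarity, the map $\vec f(x)\mapsto\vec f(zx)$ preserves inner products. It therefore extends to an orthogonal matrix $Q(z)$, which we take to be the identity on the complement of the span of the vectors $\vec f(x)$. This matrix is continuous in $z$. On $L^2(\mathcal X;\mathcal H)$, define

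$$\phi'(x)=\big(z\mapsto\phi(zx)\big),\qquad M_j'=\text{multiplication by }\sum_lQ(z)_{lj}M_l.$$

Orthogonality gives $\sum_jM_j'^2=\sum_jM_j^2$, so the cost is unchanged. The new outputs are $\vec g\,'(x)=\int Q(z)^{\mathsf T}\vec g(zx)\,dz$. Since $Q(z)^{\mathsf T}\vec f(zx)=\vec f(x)$, Jensen's inequality gives, for every $x$,

$$|\vec f(x)-\vec g\,'(x)|^2\le\int|\vec f(zx)-\vec g(zx)|^2\,dz\le\varepsilon^2.$$

It remains to realize $\phi'$ with one layer. The vector $\phi'(x)$ is the right translate by $x$ of the fixed unit vector $\phi\in\mathcal F\otimes\mathcal H$. Right translation acts on a matrix coefficient $\langle a|\mathbb S(\cdot)|b\rangle$ by $b\mapsto\mathbb S(x)b$. Thus $\mathcal F\otimes\mathcal H$ is a quotient of finitely many copies of $\mathbb S$. By complete reducibility, it embeds isometrically and equivariantly into $\mathbb S\otimes I$. We compress the $M_j'$ to $\mathcal F\otimes\mathcal H$ and transport them along this embedding, under which $\phi'(x)$ becomes $(\mathbb S(x)\otimes I)|\phi_0\rangle$. ∎

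### A.5 Proof of Lemma 2

We have $c_\omega=\sum_kz_k$ with $z_k=\langle\phi_k|N_\omega|\phi_{k+\omega}\rangle$. Each term obeys both

$$|z_k|^2\le p_k\|N_\omega\phi_{k+\omega}\|^2\qquad\text{and}\qquad|z_k|^2\le p_{k+\omega}\|N_{-\omega}\phi_k\|^2.$$

Terms with $p_kp_{k+\omega}=0$ vanish. Applying Cauchy–Schwarz to the others,

$$\frac{|c_\omega|^2}{\eta_p(\omega)}\le\sum_k\frac{|z_k|^2}2\Big(\frac1{p_k}+\frac1{p_{k+\omega}}\Big)\le\frac12\sum_k\big(\|N_\omega\phi_k\|^2+\|N_{-\omega}\phi_k\|^2\big).$$

The sum over $\omega$ is at most $v^2\sum_kp_k=v^2$.

For a one-layer circuit with effective observable $O$, let $\Pi_k$ be the eigenprojections of the layer, and put $N_\omega=\sum_k\Pi_kO\Pi_{k+\omega}$. These are the components of $O$ in the invariant frequency subspaces used by Oh et al. (2026). They give $c_\omega=\hat g(\omega)$ and $\sum_\omega N_\omega^\dagger N_\omega=\sum_k\Pi_kO^2\Pi_k\preceq w^2I$. ∎

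### A.6 Proof of Theorem 3

For $\nu(\omega)>0$, put $u_j(\omega)=\hat f_j(\omega)/\sqrt{\nu(\omega)}$. Translation invariance of $K$ says that the vectors $u(\omega)\in\mathbb C^s$ are orthonormal. In particular, $\nu$ has finite support, and $\omega$ ranges over this support below. Also $u(-\omega)=\overline{u(\omega)}$.

**Proof of (i).** Take the frozen model of Theorem 1, whose state has frequencies in $\Omega$. Put $N_\omega=\sum_j\overline{u_j(\omega)}M_j$. Bessel's inequality gives $\sum_\omega N_\omega^\dagger N_\omega\preceq\sum_jM_j^2\preceq v^2I$. By (3), the coefficients in Lemma 2 are

$$c_\omega=\mathbb E\big[\overline{\hat f_\xi(\omega)}\,\hat g_\xi(\omega)\big]\big/\sqrt{\nu(\omega)}.$$

Since $\mathbb E|\hat f_\xi(\omega)|^2=\nu(\omega)$, Cauchy–Schwarz gives

$$\big|\sqrt{\nu(\omega)}-c_\omega\big|^2\le\mathbb E\big|\hat f_\xi(\omega)-\hat g_\xi(\omega)\big|^2.$$

Hence $(p,|c|)$ is feasible in (5), and Lemma 2 yields $\mathcal C_\varepsilon(\nu)\le v^2\le10^3L^2Tw^2$.

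**Proof of (ii).** Write $\mathcal C=\mathcal C_\varepsilon(\nu)$. The minimum in (5) is attained, by compactness and lower semicontinuity. If $\mathcal C=0$, the zero readout suffices. Otherwise take an optimal $(p,c)$. By convexity we may assume $c_{-\omega}=c_\omega$, and we take $c_\omega=0$ off the support of $\nu$.

Choose unit eigenvectors with $\mathbb S(x)|k\rangle=e^{ik\cdot x}|k\rangle$. On the support of $p$, define Hermitian matrices by

$$\langle k|O_j|k+\omega\rangle=\frac{c_\omega u_j(\omega)}{\eta_p(\omega)}\cdot\frac{2\sqrt{p_kp_{k+\omega}}}{p_k+p_{k+\omega}},$$

with entry zero when $c_\omega=0$. On the state $\sum_k\sqrt{p_k}e^{ik\cdot x}|k\rangle$, the output of $O_j$ is $\sum_\omega c_\omega u_j(\omega)e^{i\omega\cdot x}$. The mean squared error is therefore $\sum_\omega(\sqrt{\nu(\omega)}-c_\omega)^2\le\varepsilon^2$.

Orthonormality of the $u(\omega)$ makes $\sum_jO_j^2$ diagonal, with entries $r_k\ge0$. Symmetrizing in $k$ and $k+\omega$ gives

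$$\sum_kp_kr_k=\sum_{\omega,k}\frac{p_k+p_{k+\omega}}2\cdot\frac{c_\omega^2}{\eta_p(\omega)^2}\cdot\frac{4p_kp_{k+\omega}}{(p_k+p_{k+\omega})^2}=\mathcal C.$$

To turn this average into a norm bound, define the distribution $p_k'=p_k(1+r_k/\mathcal C)/2$ and the matrix $B=\operatorname{diag}\sqrt{p_k/p_k'}$. The frozen model is

$$|\phi_0\rangle=\sum_k\sqrt{p_k'}\,|k\rangle,\qquad M_j=BO_jB.$$

It has the same outputs. Since $B^2\preceq2I$,

$$\sum_jM_j^2\preceq2B\operatorname{diag}(r_k)B=\operatorname{diag}\frac{4r_k}{1+r_k/\mathcal C}\preceq4\,\mathcal C\,I.$$

**Proof of (iii).** Condition on the phases modulo $\pi/2$. The target then has the form

$$\sqrt{\nu(0)}\,\xi_0+\sum_{\{\pm\omega\},\ \omega\ne0}\sqrt{2\nu(\omega)}\,\big(\xi_\omega\cos(\omega\cdot x+\theta_\omega)+\xi_\omega'\sin(\omega\cdot x+\theta_\omega)\big),$$

with fixed $\theta_\omega$ and independent signs. This is a stationary prior with $|\hat f_\xi|^2=\nu$ for every $\xi$.

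Let $\mathcal E$ be the set of signs for which some circuit violates the stated bound, and suppose that $\Pr[\mathcal E]\ge\alpha$. Choose a violating circuit for each $\xi\in\mathcal E$. The conditional version in Appendix A.3 gives a frozen model with $v^2<\mathcal C_\varepsilon(\nu)$. The proof of (i) applies with conditional expectations, because $\mathbb E[|\hat f_\xi|^2\mid\mathcal E]=\nu$. It gives $\mathcal C_\varepsilon(\nu)\le v^2$, a contradiction. ∎

### A.7 Proof of Proposition 1

Both examples have inputs on the $d$-dimensional torus and use a test function $h_\xi=\sum_j\xi_j\cos(\omega_j\cdot x)$, where the $\pm\omega_j$ are distinct. Suppose that each coordinate belongs to the support of at most $\Delta$ of the $\omega_j$.

Consider a frozen model satisfying (3), with $p$ as in Lemma 2. At least one of $k$ and $k+\omega_j$ is nonzero on the support of $\omega_j$. As $\eta_p(\omega)\le2\sum_k\min(p_k,p_{k+\omega})$, it follows that

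$$\eta_p(\omega_j)\le4\,p\{k:\operatorname{supp}k\cap\operatorname{supp}\omega_j\ne\emptyset\}.$$

Lemma 2 with $N_{\pm\omega_j}=M_j/\sqrt2$, followed by Cauchy–Schwarz, now gives

$$\mathbb E_{\xi,x}[h_\xi g_\xi]\le v\Big(\sum_j\eta_p(\omega_j)\Big)^{1/2}\le2v\Big(\Delta\sum_kp_k\|k\|_1\Big)^{1/2}. \tag{8}$$

**Proof of (i).** Let $d=2^T-1$ and $S_1(x)=\operatorname{diag}(1,e^{ix_1},\dots,e^{ix_d})$. Take $\omega_j=e_j$, so that $\Delta=1$. For $a=\arg\max_j\xi_j$, prepare $(|0\rangle+|a\rangle)/\sqrt2$ and measure $|0\rangle\langle a|+|a\rangle\langle0|$ after the encoder. Then $g_\xi=\cos x_a$, and the left side of (8) is $\frac12\mathbb E\max_j\xi_j$, which is at least a constant times $\sqrt T$. States over $\mathcal S^{\leftrightarrow}$ have $\|k\|_1\le2$, so $v^2\ge cT$.

**Proof of (ii).** Fix $L$ and let $d\to\infty$. On a register with basis vectors including $|0\rangle,\dots,|d+1\rangle$, define

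$$|\chi_x\rangle=d^{-1/2}\sum_{a=1}^de^{ix_a}|a\rangle,\qquad S_1=I-(|0\rangle-|\chi_x\rangle)(\langle0|-\langle\chi_x|),\qquad S_t=I-2|\chi_x\rangle\langle\chi_x|\quad(t\ge2).$$

These layers are self-inverse, $S_1|0\rangle=|\chi_x\rangle$, and $|d+1\rangle$ is idle. Take the frequencies $e_a-e_b$ for $a<b$, so that $\Delta\le d$.

*The trained family.* Let $J_\xi$ be the symmetric matrix with zero diagonal and entries $\xi_{ab}$. Then $\|J_\xi\|/\sqrt d\to2$ in probability (Bai & Yin, 1988). If $\|J_\xi\|>3\sqrt d$, output zero. Otherwise, let $V$ be a Hermitian unitary dilation of $J_\xi/(3\sqrt d)$ with one ancilla, and put

$$|e\rangle=|\chi_x,0\rangle,\qquad R=2|e\rangle\langle e|-I,\qquad u=\langle e|V|e\rangle=\frac{2h_\xi(x)}{3d^{3/2}}.$$

The state $(RV)^{L-1}|e\rangle$ uses each layer once. In the plane of $e$ and $Ve$, the product $VR$ is a rotation by $\arccos u$. Measuring $(-1)^{L-1}V$ therefore gives

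$$g_\xi=(-1)^{L-1}\langle e|(VR)^{2L-1}|e\rangle=\sin\big((2L-1)\arcsin u\big)=(2L-1)u+O_L(|u|^3).$$

The variable $2h_\xi/(3d^{3/2})$ has second moment $(1+o(1))/(9d)$ and fourth moment $O(d^{-2})$. The event $\|J_\xi\|>3\sqrt d$ thus contributes only $o(1/d)$ to its second moment, and

$$\mathbb E_{\xi,x}[h_\xi g_\xi]=(2L-1+o(1))\sqrt d/6.$$

*The frozen model.* The reflections do not create further copies of $\chi_x$, a principle due to Aaronson (2009) that we verify directly here. Let $\mathcal V_m$ be the space of vector-valued trigonometric polynomials with frequencies $k\ge0$ and $\|k\|_1\le m$, with the $L^2$ norm. For $\phi\in\mathcal V_m$,

$$\langle\chi_x|\phi(x)\rangle=d^{-1/2}\sum_{a,k}e^{i(k-e_a)\cdot x}\langle a|\phi_k\rangle.$$

The terms with $k_a\ge1$ lie in $\mathcal V_{m-1}$. The terms with $k_a=0$ have distinct frequencies, since the negative coordinate identifies $a$. Their sum has norm at most $d^{-1/2}\|\phi\|$.

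Thus, up to an error $2\|\phi\|/\sqrt d$, the layers $S_t$ with $t\ge2$ preserve $\mathcal V_m$, and $S_1$ maps $\mathcal V_m$ into $\mathcal V_{m+1}$. Input-independent blocks preserve $\mathcal V_m$ exactly. Every state over $\mathcal S^{\leftrightarrow}$ is therefore within $4L/\sqrt d$ of $\mathcal V_2$. All of its frequencies satisfy $\|k\|_1\le4L$, so

$$\sum_kp_k\|k\|_1\le2+64L^3/d.$$

By (8), $v\ge(2L-1)/(12\sqrt2)-o(1)$, which exceeds $L/18$ for large $d$. ∎

### A.8 Proof of Proposition 2

Let $V=(I+iX)/\sqrt2$, and define

$$f(x)=2\operatorname{Re}\Big(e^{i\pi/4}\langle+|e^{ix_dZ}Ve^{ix_{d-1}Z}\cdots Ve^{ix_1Z}|+\rangle\Big).$$

The matrix element has coefficient $2^{-(d+1)/2}i^{r(\omega)}$ at $\omega\in\{\pm1\}^d$, where $r(\omega)=r(-\omega)$ counts the sign changes in $\omega$. Hence $\hat f(\omega)=\pm2^{-d/2}$.

A controlled $e^{ix_aZ}$ equals $e^{ix_aZ_2/2}e^{-ix_aZ_1Z_2/2}$, which consists of two Pauli encoding gates conjugated by Clifford gates. A Hadamard test therefore outputs $f$ with $w=2$. Adding fixed rotations gives every translate.

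In case (i), let $M_y$ be the observable for the translate by $y$, and let $y$ be uniform on $\{0,2\pi/3,4\pi/3\}^d$. The functions $e^{i\omega\cdot y}$ for $\omega\in\{\pm1\}^d$ are orthonormal. By Bessel's inequality, $N_\omega=\mathbb E_y[e^{-i\omega\cdot y}M_y]$ satisfies the hypothesis of Lemma 2 with $v=w$, and $c_\omega=\hat f(\omega)$. In case (ii), we use the last assertion of Lemma 2.

In both cases, $w^2\ge\mathbb E_\omega[1/\eta_p(\omega)]$ for a distribution $p$ on $\Omega=\{-2,\dots,2\}^d$, where $\omega$ is uniform on $\{\pm1\}^d$. Let $P_5$ be the adjacency matrix of the path on five vertices, whose norm is $\sqrt3$. The harmonic mean is at most the geometric mean, so

$$\mathbb E_\omega\,\eta_p(\omega)\le\big\langle\sqrt p,\,(P_5/2)^{\otimes d}\sqrt p\big\rangle\le(\sqrt3/2)^d.$$

Jensen's inequality gives $w^2\ge(4/3)^{d/2}$. ∎

## B Limitations and Potentials

Our results count encoding gates and the second moment of a shot, with predictions formed by averaging shots. They do not bound the number of input-independent gates. The lower bounds therefore apply to every interaction graph and depth, but the constructed blocks may be exponentially large. Theorem 1 is an existence statement, and the program (5) has on the order of $|\Omega|$ variables.

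The encoding gates are noiseless and have idle states. Theorem 1 uses their inverses and Theorem 2 uses their complex conjugates, both of which are freely available for Pauli rotations. Proposition 1 shows that $L^2$ and $T$ are needed separately, and we do not know whether their product is. It also remains open which priors admit near-optimal frozen models of polynomial size.
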